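# THE WORST-CASE ERROR OF EXACT SEARCH METHODS THAT IGNORE THEIR STEP LENGTHS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic methods in $E^n$ that, at each iteration, minimize the objective exactly over a ray, a subspace or another closed convex cone of dimension at most $m$. The cone may depend on derivatives of all orders at all past iterates and on the directions of all past steps, but not on the lengths of those steps. The objective is convex, has an $L$-Lipschitz gradient, and has a minimizer within distance $R$ of the starting point.

For $n\ge 3m$, and for $n\ge2$ when $m=1$, the worst-case error of every such method after any prescribed number of iterations is at least $LR^2/(4\theta_m^2)$. Here $\theta_m\sim m/2$ is Nesterov's sequence. A classical method attains this value in $m+1$ iterations, so further iterations cannot improve the best guarantee. The bound applies to steepest descent, Newton, conjugate gradient, memory gradient and block coordinate methods with exact searches. It survives if the method receives a bounded number of bits about its step lengths at each iteration.

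## 1. Exact Searches and Uniform Convergence

General convergence theories for descent methods were given by Zangwill [1] and Meyer [2]. Theorem 1.7 of [2] concerns methods that minimize the objective $\varphi$ over a set $\Omega(y)$ attached to the current point. It shows that an accumulation point at which $\Omega$ is lower semi-continuous solves its own subproblem. In section 3.1 of [2], $\Omega(y)$ is a ray, and the theorem validates a whole family of direction rules at once. We ask whether, for some choice of rule, this convergence is uniform over smooth convex problems whose solution lies near the starting point. We allow a much larger family of rules than that section does.

Let $\mathcal C(L)$ be the set of infinitely differentiable functions on $E^n$ with $\mu I\preceq\varphi''\preceq LI$ for some $\mu>0$, which may depend on $\varphi$. Each such function has a unique minimizer $y^*$. We consider the following algorithm.

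(a) Start at a given point $y_0$.

(b) Given $y_k$, choose a closed convex cone $K_k$ whose span has dimension at most $m$, and let $y_{k+1}$ minimize $\varphi$ over $y_k+K_k$.

A rule for choosing the cones will be called *length-blind* if $K_k$ is a function of

1. the germs at $z=0$ of the functions $z\mapsto\varphi(y_j+z)$, for $j\le k$; and
2. the unit vectors $(y_{j+1}-y_j)/\|y_{j+1}-y_j\|$, for $j<k$, a null step being reported as $0$.

The germs contain the values and the derivatives of every order. The rule need not be continuous or computable. It may depend on $k,n,y_0,L,R$ and the total number $N$ of iterations. Its *worst-case error* is
$$e_N:=\sup\{\varphi(y_N)-\varphi(y^*)\ :\ \varphi\in\mathcal C(L),\ \|y_0-y^*\|\le R\}.$$

Define
$$\theta_{-1}=0,\qquad \theta_k=\tfrac12\Big(1+\sqrt{1+4\theta_{k-1}^2}\Big),\qquad c_m=\frac1{4\theta_m^2}.$$
Then $c_1=(3-\sqrt5)/8\approx0.0955$, $c_2\approx0.0520$, and $m^2c_m\to1$.

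**THEOREM 1.1:** Let $m\ge1$ and $n\ge3m$. Every length-blind rule with searches of dimension at most $m$ satisfies $e_N\ge c_mLR^2$ for every $N$.

PROOF: See Appendix.

The idea is to make the first $m+1$ steps very long and to leave their lengths undecided, while the minimizer stays near $y_0$. Each later search takes place inside a hyperplane. After one of the undecided steps is stretched, that hyperplane almost supports the simplex spanned by the first iterates, and it stays away from $y_0$. The method is then held at a rounded corner, much as a coordinate search jams at a kink of a nonsmooth function.

Two short lemmas show that the constant is exact. By scaling, we take $L=R=1$ in all proofs. For triples $(y_i,g_i,v_i)\in E^n\times E^n\times E^1$, put
$$Q(i,j):=v_j-v_i-g_i\cdot(y_j-y_i)-\tfrac12\|g_j-g_i\|^2 .$$
Suppose the triples consist of points, gradients and values of a convex function with an $L'$-Lipschitz gradient. Then by [3, theorem 2.1.5],
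$$Q(i,j)\ge\tfrac12\big(1/L'-1\big)\|g_j-g_i\|^2. \tag{1}$$

**LEMMA 1.2:** If $S_0>S_1>\dots>S_{m+1}>0$, then
$$\sum_{k=0}^m\frac{S_k^2}{S_k-S_{k+1}}\ge4\theta_m^2S_{m+1}.$$
For each $S_{m+1}>0$, equality holds for a suitable choice of $S_0,\dots,S_m$.

PROOF: Write $S_k=(1+u)S_{k+1}$ and $w=4\theta_{k-1}^2$. Then
$$wS_k+\frac{S_k^2}{S_k-S_{k+1}}=\Big(w+2+(w+1)u+\frac1u\Big)S_{k+1}\ge\big(1+\sqrt{w+1}\big)^2S_{k+1}=4\theta_k^2S_{k+1},$$
with equality when $u=(w+1)^{-1/2}$. Sum over $k$.

**LEMMA 1.3:** Let $\varphi\in\mathcal C(L)$, $\|y_0-y^*\|\le R$ and $g_k=\nabla\varphi(y_k)$. Suppose that $K_k=\operatorname{span}\{g_0,\dots,g_k\}$ for $k<m$ and that $-g_m\in K_m$. Then $\varphi(y_N)-\varphi(y^*)\le c_mLR^2$ for all $N\ge m+1$.

PROOF: Put $v_k=\varphi(y_k)-\varphi(y^*)$, $a_k=\|g_k\|$ and $\delta=v_m-\frac12a_m^2$. Since the step $-g_m$ is available, $v_N\le\delta$. We may assume that $\delta,a_0,\dots,a_m$ are positive. Put $S_k=\delta+\sum_{j=k}^ma_j^2$.

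For $j<k\le m$, the vector $g_k$ is orthogonal to $g_j$ and to $y_k-y_j$. Hence (1) gives $v_k\ge v_{k+1}+\frac12(a_k^2+a_{k+1}^2)$ for $k<m$, and so $v_k\ge S_k-\frac12a_k^2$ for $k\le m$. Applying (1) to $y_k$ and $y^*$ gives
$$g_k\cdot(y_0-y^*)=g_k\cdot(y_k-y^*)\ge v_k+\tfrac12a_k^2\ge S_k .$$
By Bessel's inequality and lemma 1.2, $1\ge\sum_kS_k^2/a_k^2\ge4\theta_m^2\delta$.

Theorem 1.1 and lemma 1.3 together determine the best possible guarantee.

**THEOREM 1.4:** If $m\ge1$, $n\ge3m$ and $N\ge m+1$, the minimum of $e_N$ over all length-blind rules with searches of dimension at most $m$ is exactly $LR^2/(4\theta_m^2)$.

Lemma 1.3 is essentially known. Its constant occurs in the analysis of the optimized gradient method by Kim and Fessler [4], and Drori and Taylor [5] relate that method to searches over the span of the gradients. The contribution here is theorem 1.1. Its proof uses a resisting oracle in the manner of Nemirovski and Yudin [6], and it opens with orthogonal gradients, as in Drori's exact lower bound [7]. Those bounds are of order $LR^2/N^2$ and require the dimension to grow with $N$. The present bound concerns a different class of methods, holds in a fixed dimension, and does not decrease with $N$.

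## 2. An Application: Exact Line Searches

Meyer's unconstrained methods use the ray $\Omega(y)=\{y+\lambda D(\varphi(y)):\lambda\ge0\}$, where $D(\varphi(y))$ is a continuous descent direction. We take $D(\varphi(y))$ to be determined by the value and derivatives of $\varphi$ at $y$, as it is in both of his examples, steepest descent and Newton's method. Such a rule is length-blind with $m=1$. In this case the plane suffices.

**THEOREM 2.1:** Let $n\ge2$. Every length-blind rule for exact searches along rays or lines satisfies
$$e_N\ge\frac{3-\sqrt5}{8}\,LR^2\qquad\text{for every }N .$$
For $N\ge2$, steepest descent attains this value and is therefore optimal among these rules.

PROOF: For $n\ge3$ the lower bound is theorem 1.1. The change needed for $n=2$ is given in the Appendix. Steepest descent satisfies the hypothesis of lemma 1.3 with $m=1$, since searching the ray and searching the line give the same point.

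For each fixed $\varphi\in\mathcal C(L)$, the level sets are compact and the stationary point is unique. Meyer's theorem therefore gives $y_k\to y^*$ for each of his direction functions. Theorem 2.1 shows that for none of them can this be strengthened to an error bound that depends only on $n,L,R,N$ and tends to zero. It does not help to give up continuity, to use higher derivatives, or to remember all past gradients.

The restriction on step lengths cannot be removed. The method of Nesterov, Gasnikov, Guminov and Dvurechensky [8] alternates a steepest descent search with a search toward a point of the form $y_0-\sum_j\alpha_jg_j$. After $k$ such pairs its error is at most $2LR^2/k^2$ [8, theorem 3]. Their proof applies unchanged when the latter search is over the whole line. To find that line one needs $y_k-y_0$, which the directions and lengths of the past steps determine. Thus knowledge of the lengths changes the best guarantee for exact line searches from a constant to $O(N^{-2})$.

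Earlier negative results on exact line searches measure other things. De Klerk, Glineur and Taylor [9] found the worst reduction factor of steepest descent in terms of $L/\mu$. Bolte and Pauwels [10] constructed a smooth convex function on which the steepest descent iterates fail to converge, although their values tend to the minimum.

## 3. Applications to Other Search Methods

### 3.1 Conjugate Gradient and Memory Gradient Methods.

The Fletcher-Reeves and Polak-Ribière directions are functions of the past gradients, so theorem 2.1 applies to them. For a fixed ratio $L/\mu$, examples on which they do no better than steepest descent appear in [11].

The supermemory gradient method of Cragg and Levy [12] searches the span of the current gradient and the last $m-1$ steps, or of all the steps while there are fewer. The case $m=2$ is the memory gradient method of Miele and Cantrell [13]. A span does not depend on the lengths of its generators, so these methods are length-blind.

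**THEOREM 3.1:** For $n\ge2m$ and $N\ge m+1$, the supermemory gradient method with $m$-dimensional exact searches has $e_N=c_mLR^2$. For $n\ge3m$ it is optimal among length-blind rules with searches of dimension at most $m$.

PROOF: If a gradient vanishes, the error is zero from then on. Otherwise, suppose that the first $k$ steps span the same space as $g_0,\dots,g_{k-1}$, where $k<m$. Then $K_k=\operatorname{span}\{g_0,\dots,g_k\}$. The next step lies in $K_k$ and has a negative inner product with $g_k$, which is orthogonal to the earlier steps. So the first $k+1$ steps span $K_k$, and by induction lemma 1.3 applies.

The lower bound is theorem 1.1, with the reduction to $n\ge2m$ given in the Appendix.

The sequential subspace method of Narkiss and Zibulevsky [14], which follows an idea of Nemirovski, has error $O(LR^2/N^2)$. It includes the vector $y_k-y_0$ in its search space. By theorem 1.1, this vector cannot be replaced, in large dimension, by any bounded number of vectors computed from past derivatives and step directions.

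Kuruzov, Dorofeev and Gasnikov [15] give strongly convex examples on which subspace methods of this kind follow the path of steepest descent. Their results concern linear rates for specified search spaces.

### 3.2 Block Coordinate Methods.

Exact minimization over blocks of at most $m$ coordinates is length-blind if the blocks are chosen cyclically or from derivative information. Bounds of order $1/N$ are known for such methods in terms of the size of the initial level set [16]. For $n\ge3m$, theorem 1.1 shows that this size cannot be replaced by $\|y_0-y^*\|$, even at the cost of a slower rate.

## 4. Generalizations

Section 4 of [2] admits composite algorithms, and also steps that achieve a fixed fraction of the possible decrease. Alternating between length-blind rules gives a length-blind rule, and exact steps are among the admitted approximate ones. Neither extension therefore lowers the worst-case error.

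A method may also consult its step lengths in a limited way. It may compare them in a restart test, or store them in words of fixed size. The next theorem covers such methods.

**THEOREM 4.1:** Let $\Sigma$ be a finite set, which may depend on $N$. Suppose that, before choosing $K_k$, the rule also receives

(a) a symbol $\sigma_k\in\Sigma$, given by any prescribed function of the points $y_0,\dots,y_k$ and the germs there; and

(b) the exact lengths of all steps taken after the first $m+1$ nonzero ones.

Then $e_N\ge c_mLR^2$ for every $N$, provided that $n\ge3m$, or that $m=1$ and $n\ge2$.

PROOF: See Appendix.

The functions constructed depend on the rule and on $N$, and their ratios $L/\mu$ are enormous. The results concern uniform guarantees and say nothing about typical behavior. They do not cover randomized rules, or quasi-Newton formulas that use the full step vectors. For $m\ge2$ we have not determined the best guarantee when $m<n<3m$.

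## APPENDIX

Two lemmas are needed for theorem 1.1. The first is a smooth form of the interpolation theorem of Taylor, Hendrickx and Glineur [17], and like theirs it is proved by conjugation.

**LEMMA A.1:** Suppose that finitely many triples $(y_i,g_i,v_i)$ satisfy $Q(i,j)>0$ for all $i\ne j$. Then there is a $\varphi\in\mathcal C(1)$ such that, for each $i$ and all small $z$,
$$\varphi(y_i+z)=v_i+g_i\cdot z+\tfrac12\|z\|^2 .$$

PROOF: Let $\ell_i(s)=s\cdot(y_i-g_i)-v_i+\frac12\|g_i\|^2$. Then $\ell_i(g_i)-\ell_j(g_i)=Q(i,j)$, so $\max_j\ell_j=\ell_i$ near $g_i$.

Convolve $\max_j\ell_j$ with a smooth even probability density of small support. The result $\ell$ is smooth and convex, has a bounded Hessian, and still equals $\ell_i$ near $g_i$. Thus $\psi(s)=\frac12\|s\|^2+\ell(s)$ satisfies $I\preceq\psi''\preceq CI$ for some $C$, and its conjugate $\varphi$ belongs to $\mathcal C(1)$.

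Near $g_i$ we have $\psi(s)=s\cdot y_i-v_i+\frac12\|s-g_i\|^2$. For small $z$, the supremum defining $\varphi(y_i+z)$ is therefore attained at $s=g_i+z$, which gives the formula.

The second lemma builds the rounded corner. Its constant $M$ is known before any cone is named.

**LEMMA A.2:** Given $N$, $B\ge1$ and $0<r\le1$, there is an $M$ with the following property. Let $x_0=0$, and let $h_0$ with $\|h_0\|\le B$ be given. Suppose that for $l=1,\dots,N$ an opponent names a closed convex cone $K^l$ and a vector $h_l\perp K^l$ with $\|h_l\|\le B$.

Then one can answer at each stage with a point $x_l$, a value and a gradient, so that all the answers belong to one strictly convex function $F$ with an $M$-Lipschitz gradient, and

1. $F(0)=0$ and $\nabla F(0)=h_0$;
2. $x_l$ minimizes $F$ over $x_{l-1}+K^l$;
3. $\|x_l\|\le r$, $\ -r\le F(x_l)\le0$, and $\nabla F(x_l)-x_l\in\operatorname{conv}\{h_0,\dots,h_l\}$.

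PROOF: Put $r_N=r$, $r_{l-1}=r_l^2/(8B)$ and $\tau_l=Br_{l-1}$. The radii $r_l$ increase with $l$. Fix a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. Then $0\le\chi'\le1$ and $\chi(t)\ge t$. Define
$$G_0(x)=h_0\cdot x,\qquad G_l(x)=G_{l-1}(x)+\tau_l\,\chi\!\left(\frac{h_l\cdot x-3\tau_l-G_{l-1}(x)}{\tau_l}\right),$$
and $F_l(x)=G_l(x)+\frac12\|x\|^2$. At stage $l$, answer with the minimizer $x_l$ of $F_l$ over $x_{l-1}+K^l$, and with the value and gradient of $F_l$ there.

Writing $b=h_l-\nabla G_{l-1}$, we have
$$\nabla G_l=(1-\chi')\nabla G_{l-1}+\chi'h_l,\qquad G_l''=(1-\chi')G_{l-1}''+\tau_l^{-1}\chi''\,bb^T .$$
Hence $G_l$ is convex and its gradients lie in $\operatorname{conv}\{h_0,\dots,h_l\}$. Moreover $F:=F_N$ has Hessian at most
$$M:=1+4B^2\max\chi''\sum_{l=1}^N\tau_l^{-1}.$$

Assume inductively that $G_{l-1}(0)=0$, $\|x_{l-1}\|\le r_{l-1}$ and $F_{l-1}(x_{l-1})\le0$. On the ball $\|x\|\le r_{l-1}$, both $|G_{l-1}(x)|$ and $|h_l\cdot x|$ are at most $\tau_l$. The argument of $\chi$ is thus at most $-1$ there, so $F_l$ and $F_{l-1}$ have the same values and gradients on that ball. In particular $G_l(0)=0$ and $F_l(x_l)\le F_l(x_{l-1})\le0$.

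On $x_{l-1}+K^l$ we have $G_l\ge h_l\cdot x_{l-1}-3\tau_l\ge-4\tau_l$. Therefore $\|x_l\|^2\le8\tau_l=r_l^2$ and $F_l(x_l)\ge-4\tau_l\ge-r$, which completes the induction.

Later stages leave the value and gradient at $x_l$ unchanged. They therefore preserve the first-order condition that characterizes the minimizer in item 2.

**PROOF OF THEOREM 1.1:** Write $c=c_m$. Fix $0<\varepsilon<c/(m+4)$ and put $\eta=\varepsilon/(2m+2)$. Only the first $N$ iterations matter, so we may suppose that the rule uses steepest descent rays after them.

We answer the rule first and construct $\varphi$ afterwards. To *announce* $(v,g)$ means to report the germ $v+g\cdot z+\frac12\|z\|^2$.

By lemma 1.2, choose $S_0>\dots>S_{m+1}=c$ so that, with $a_k=\sqrt{S_k-S_{k+1}}$,
$$\sum_{k=0}^m S_k^2/a_k^2=1 .$$
This implies $S_k<1$ and $a_k<1$. Put
$$v_k=S_k-\tfrac12a_k^2-(k+1)\varepsilon\quad(0\le k\le m),\qquad v_{m+1}=c-(m+2)\varepsilon .$$

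*First phase.* Announce $(v_0,g_0)$, where $g_0$ is any vector of norm $a_0$. Suppose that $(v_k,g_k)$ has been announced and that the rule names a cone $K$.

If $g_k\cdot d\ge0$ for all $d\in K$, report a null step and repeat the announcement. Otherwise choose a unit vector $d_k\in K$ with $g_k\cdot d_k<0$, and report it as the direction of the step. If $k<m$, announce $(v_{k+1},g_{k+1})$, where
$$\|g_{k+1}\|=a_{k+1},\qquad g_{k+1}\perp K,\ d_0,\dots,d_{k-1},\ g_0,\dots,g_k. \tag{2}$$
These are at most $m+2k+1\le3m-1$ linear conditions, so they can be met.

If $k=m$, call the cone $K^0$ and end the phase. The phase does end, because the rule eventually uses steepest descent rays.

*Constants.* Let $H=\operatorname{span}\{g_0,\dots,g_m\}$. The matrix $(g_j\cdot d_i)$ is triangular with nonzero diagonal. Hence $\dim H=m+1$, and there is a $B\ge1$ such that
$$\|h\|\le B\max_i|h\cdot d_i|\qquad(h\in H). \tag{3}$$

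Put $\kappa_l=\eta^{-2^{N-l}}$ for $0\le l\le N$, and $P=\prod_l\kappa_l$. Note that
$$\prod_{l'>l}\kappa_{l'}=\eta\,\kappa_l. \tag{4}$$
Choose $\rho_m^0,\dots,\rho_0^0\ge1$, in that order, so that
$$\rho_k^0\,|g_k\cdot d_k|\ge2+P\sum_{i>k}\rho_i^0. \tag{5}$$
Set $\bar\rho=P\sum_i\rho_i^0$ and $r=\eta/(\bar\rho+B)$. Take $M$ from lemma A.2, and fix
$$\Lambda\ge\max\{\sqrt{2M},\ 5(B+1)/\varepsilon\}.$$

*Second phase.* We keep provisional numbers $\rho_0,\dots,\rho_m$, initially equal to $\rho_0^0,\dots,\rho_m^0$. Let $K^1,\dots,K^N$ be the cones that the rule names after $K^0$. For $l=0,\dots,N$ in turn, do the following.

(a) Choose a nonzero $\nu\in H$ orthogonal to $K^l$. This is possible because $\dim H>m$.

(b) Choose an index $i=i(l)$ that maximizes $\rho_i|\nu\cdot d_i|$, and multiply $\rho_i$ by $\kappa_l$. The maximum is positive by (3).

(c) With the new $\rho_i$, put $h_l=\nu/(\rho_i\,\nu\cdot d_i)$.

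At this moment $\rho_i\,h_l\cdot d_i=1$, and $|\rho_j\,h_l\cdot d_j|\le1/\kappa_l$ for $j\ne i$. Since every $\rho_j\ge1$, (3) gives $\|h_l\|\le B$.

Give $h_l$, together with $K^l$ if $l\ge1$, to lemma A.2. Announce
$$\tilde v_l=v_{m+1}+F(x_l),\qquad \tilde g_l=\nabla F(x_l)/\Lambda .$$
For $l\ge1$, report the direction of $x_l-x_{l-1}$ as the direction of the step. The announcements satisfy
$$c-(m+3)\varepsilon\le\tilde v_l\le v_{m+1},\qquad\|\tilde g_l\|\le\varepsilon/5. \tag{6}$$

From now on, $\rho_i$ denotes the final value, so that $\rho_i^0\le\rho_i\le P\rho_i^0$. By (4),
$$\rho_{i(l)}\,h_l\cdot d_{i(l)}\ge1,\qquad|\rho_j\,h_l\cdot d_j|\le\eta\quad(j\ne i(l)). \tag{7}$$

*Positions.* Define
$$p_0=y_0,\qquad p_{k+1}=p_k+\Lambda\rho_kd_k,\qquad q_l=p_{m+1}+\Lambda x_l,\qquad y^*=y_0-\sum_{k=0}^m\frac{S_k}{a_k^2}\,g_k .$$
Since the $g_k$ are orthogonal,
$$\|y_0-y^*\|=1,\qquad g_k\cdot(y_0-y^*)\ge S_k. \tag{8}$$

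For $0\le j\le m$ let $u_j=\sum_{i=j}^m\rho_id_i$, so that $\|u_j\|\le\bar\rho$. By (7), every $h\in\operatorname{conv}\{h_0,\dots,h_N\}$ satisfies $h\cdot u_j\ge-m\eta$ and $h\cdot u_0\ge1-m\eta$. By lemma A.2, for one such $h$,
$$\tilde g_l\cdot(q_l-p_j)=(h+x_l)\cdot(u_j+x_l)\ge h\cdot u_j-r(\bar\rho+B)=h\cdot u_j-\eta .$$
Consequently
$$\tilde g_l\cdot(q_l-p_j)\ge-\varepsilon/2,\qquad\tilde g_l\cdot(q_l-p_0)\ge1-\varepsilon/2. \tag{9}$$

*Interpolation.* Consider the triples $(y^*,0,0)$, $(p_k,g_k,v_k)$ for $0\le k\le m$, and $(q_l,\tilde g_l,\tilde v_l)$ for $0\le l\le N$. Equal points $x_l$ give equal triples, and we keep one copy. We name each triple by its point and check that $Q>0$ for every ordered pair.

1. We have $Q(y^*,p_k)=S_{k+1}-(k+1)\varepsilon>0$. Also $Q(y^*,q_l)=\tilde v_l-\frac12\|\tilde g_l\|^2>0$ by (6).

2. Since $g_k\perp p_k-p_0$, (8) gives $Q(p_k,y^*)\ge S_k-v_k-\frac12a_k^2=(k+1)\varepsilon$.

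3. For $j<k\le m$, (2) gives
$$Q(p_k,p_j)\ge v_j-v_k-\tfrac12(a_j^2+a_k^2)=S_{j+1}-S_k+(k-j)\varepsilon>0 .$$

4. Let $y$ be some $p_j$ with $j>k$, or some $q_l$. By (5), $g_k\cdot(y-p_k)\le-\Lambda$. All values lie in $[0,1]$ and all gradients have norm at most $1$. Hence $Q(p_k,y)\ge\Lambda-3>0$.

5. For $j\le m$ we have $v_j-\frac12a_j^2\ge v_{m+1}+\varepsilon$ and $\frac12\|g_j-\tilde g_l\|^2\le\frac12a_j^2+2\|\tilde g_l\|$. By (6) and (9),
$$Q(q_l,p_j)\ge\varepsilon-\varepsilon/2-2\varepsilon/5>0 .$$

6. By (6), (8) and (9), $Q(q_l,y^*)\ge-c+1-\varepsilon/2-2\varepsilon/5>0$.

7. The triples at the $q_l$ come from the function $v_{m+1}+F((y-p_{m+1})/\Lambda)$. It is strictly convex, so distinct points have distinct gradients. Its gradient has Lipschitz constant at most $\frac12$, so (1) gives $Q>0$ between any two of these triples.

Lemma A.1 now gives a $\varphi\in\mathcal C(1)$ with the announced germs. Its minimizer is $y^*$, and $\varphi(y^*)=0$.

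Run the rule on $\varphi$. Suppose that the run has so far agreed with the construction. The rule has then received the same germs and step directions, so it names the same cone. The next constructed point lies in the resulting search set and satisfies the first-order condition for a minimum there. It is therefore the next iterate.

All the constructed iterates have values at least $c-(m+3)\varepsilon$. Hence $e_N\ge c-(m+3)\varepsilon$, and we let $\varepsilon\to0$.

**PROOF OF THE DIMENSION CLAIMS IN THEOREMS 2.1 AND 3.1:** The hypothesis $n\ge3m$ was used only to satisfy (2). If every cone contains the current negative gradient, take $d_k=-g_k/a_k$. Then (2) consists of at most $m+k\le2m-1$ conditions, so $n\ge2m$ suffices.

If $m=1$ and $n=2$, choose $g_1\perp d_0$ of norm $a_1$, with the sign that makes $g_0\cdot g_1\ge0$. Orthogonality of $g_0$ and $g_1$ was used only in item 3 and in (8). Item 3 still holds, since $\|g_0-g_1\|^2\le a_0^2+a_1^2$.

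For (8), write $S_0/a_0=\cos\omega$ and $S_1/a_1=\sin\omega$ with $0<\omega<\pi/2$. The angle between $g_0$ and $g_1$ is at most $\pi/2$. Some unit vector therefore makes an angle at most $\omega$ with $g_0$ and at most $\pi/2-\omega$ with $g_1$. Take this vector as $y_0-y^*$.

**PROOF OF THEOREM 4.1:** The lengths in (b) are the numbers $\Lambda\|x_l-x_{l-1}\|$. They are known when the steps are taken and are never revised, so we may report them.

Each word $(\sigma_0,\dots,\sigma_{N-1})\in\Sigma^N$ defines a rule that needs no symbols. Arrange the words in a tree by their prefixes. Carry out the construction on all branches together, making each choice only once on a common part.

First complete the first phase on every branch. This requires no lengths. There are finitely many branches, so one $B$ satisfies (3) on all of them.

The second phases require at most $N'+1:=(N+1)|\Sigma|^N$ stretching operations in total. Number these so that each precedes those below it in the tree, and use $N'$ in place of $N$ in the definitions of $\kappa_l$ and $P$. Choose one vector $\rho^0$ that satisfies (5) on every branch, and then choose common values of $r$, $M$ and $\Lambda$.

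Perform the operations in the chosen order on a single vector $\rho$ shared by all branches, applying lemma A.2 along each branch. Identity (4) accounts for all later stretching, on whichever branch it occurs. Thus (7), and the rest of the proof, hold on every branch.

Once $\rho$ is final, a prefix $(\sigma_0,\dots,\sigma_{k-1})$ determines $y_0,\dots,y_k$ and the germs there. It therefore determines the symbol $\sigma_k$ prescribed in (a). Following these symbols from the root selects one branch. On the function constructed for that branch, the rule receives exactly these symbols, and its error is at least $c_m-(m+3)\varepsilon$.

## BIBLIOGRAPHY

1. W. I. Zangwill, *Nonlinear Programming: A Unified Approach*, Prentice-Hall, Englewood Cliffs, 1969.

2. R. Meyer, "The Validity of a Family of Optimization Methods," Technical Report #28, July 1968; also SIAM J. on Control, 8 (1970), pp. 41-54. We use the numbering of the report.

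3. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

4. D. Kim and J. A. Fessler, "On the Convergence Analysis of the Optimized Gradient Method," J. Optim. Theory Appl., 172 (2017), pp. 187-205.

5. Y. Drori and A. B. Taylor, "Efficient First-Order Methods for Convex Minimization: A Constructive Approach," Math. Programming, 184 (2020), pp. 183-220.

6. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

7. Y. Drori, "The Exact Information-Based Complexity of Smooth Convex Minimization," J. Complexity, 39 (2017), pp. 1-16.

8. Yu. Nesterov, A. Gasnikov, S. Guminov and P. Dvurechensky, "Primal-Dual Accelerated Gradient Methods with Small-Dimensional Relaxation Oracle," arXiv:1809.05895.

9. E. de Klerk, F. Glineur and A. B. Taylor, "On the Worst-Case Complexity of the Gradient Method with Exact Line Search for Smooth Strongly Convex Functions," Optimization Letters, 11 (2017), pp. 1185-1199.

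10. J. Bolte and E. Pauwels, "Curiosities and Counterexamples in Smooth Convex Optimization," Math. Programming, 195 (2022), pp. 553-603.

11. S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear Conjugate Gradient Methods: Worst-Case Convergence Rates via Computer-Assisted Analyses," arXiv:2301.01530.

12. E. E. Cragg and A. V. Levy, "Study on a Supermemory Gradient Method for the Minimization of Functions," J. Optim. Theory Appl., 4 (1969), pp. 191-205.

13. A. Miele and J. W. Cantrell, "Study on a Memory Gradient Method for the Minimization of Functions," J. Optim. Theory Appl., 3 (1969), pp. 459-470.

14. G. Narkiss and M. Zibulevsky, "Sequential Subspace Optimization Method for Large-Scale Unconstrained Problems," CCIT Report 559, Technion, Haifa, 2005.

15. I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting Matters: When Subspace Optimization Accelerates without the Strong Convexity Parameter," arXiv:2611.00727.

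16. M. Hong, X. Wang, M. Razaviyayn and Z.-Q. Luo, "Iteration Complexity Analysis of Block Coordinate Descent Methods," Math. Programming, 163 (2017), pp. 85-114.

17. A. B. Taylor, J. M. Hendrickx and F. Glineur, "Smooth Strongly Convex Interpolation and Exact Worst-Case Performance of First-Order Methods," Math. Programming, 161 (2017), pp. 307-345.
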